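# Local Search Proportional Approval Voting Can Take Exponential Time on Single-Peaked Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional Approval Voting (PAV) is NP-hard to compute, and a standard substitute is local search: swap one committee member for a non-member for as long as the PAV score increases. Kraiczy and Elkind showed that this may take super-polynomially many swaps, and Neoh and Teh recently proved an exponential bound. Both results concern unrestricted ballots. We study single-peaked (candidate interval) elections, where every voter approves an interval of a common axis and an optimal committee can be found in polynomial time. We show that this structure does not help local search in the worst case. For every sufficiently large committee size $k$, we construct a single-peaked election with $\mathrm{poly}(k)$ unweighted voters on which local search makes $2^{\Omega(k)}$ swaps under every pivoting rule, starting from the outcome of Approval Voting or Sequential PAV. This is tight up to the constant in the exponent. If up to $p$ members may be exchanged at once, we obtain a lower bound of $2^{\Omega(k/p)}$. For every fixed $p$, deciding whether local search from a given committee elects a given candidate is PSPACE-complete on single-peaked elections.

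## 1 Introduction

In an approval-based committee election, $n$ voters each approve some of $m$ candidates, and $k$ candidates must be chosen. Under Proportional Approval Voting (PAV), a voter who approves $t$ committee members contributes $1+\frac12+\dots+\frac1t$ to the score of the committee. Committees of maximum score represent cohesive groups proportionally [2], but finding one is NP-hard [4].

The proportionality argument only needs a committee that no single swap improves. Aziz et al. [3] therefore proposed the algorithm $\varepsilon$-ls-PAV, which performs swaps that gain at least $\varepsilon$ until none is left. It runs in polynomial time for $\varepsilon=n/k^2$. Kraiczy and Elkind [11] argued that the version without a threshold, $0^+$-ls-PAV, is fairer and easier to explain, but showed that it can make $\Omega(k^{\log k})$ swaps. Neoh and Teh [15] improved this to $2^{\Omega(k)}$ for every pivoting rule. They also showed that finding a local optimum is PLS-complete and that predicting the outcome of the search is PSPACE-complete.

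The usual response to hardness in computational social choice is to ask whether it survives when preferences are structured. The basic model places the candidates on a left–right axis and lets each voter approve those within some distance of her own position. These are the *candidate interval* (CI) elections, the approval analogue of single-peaked elections [6]. On this domain PAV itself can be computed in polynomial time [16]. Finding a local optimum is then easy as well, so the obstacle of PLS-completeness disappears. Moreover, the experiments of Kraiczy and Elkind show fast convergence on random one-dimensional elections.

**Question.** *Is there a pivoting rule under which $0^+$-ls-PAV converges in polynomially many swaps on single-peaked elections?*

We show that there is none. The following results hold for CI elections with polynomially many unweighted voters.

* From the committee chosen by Approval Voting and by Sequential PAV, *every* execution of $0^+$-ls-PAV may need $2^{\Omega(k)}$ swaps. This matches the upper bound of $2^{O(k)}$ for arbitrary elections with $\mathrm{poly}(k)$ voters. If up to $p$ members may be exchanged at once, $2^{\Omega(k/p)}$ steps may be needed (Theorem 2).
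* For every fixed $p$, deciding whether the search elects a given candidate is PSPACE-complete (Theorem 3).
* The dependence on $1/\varepsilon$ in the running time of $\varepsilon$-ls-PAV cannot be improved by more than polylogarithmic factors (Corollary 7).

Thus, on single-peaked elections, the heuristic is harder to compute than the rule it replaces, unless $\mathrm{P}=\mathrm{PSPACE}$. Our voters have different approval radii. The narrower model with a common radius, used in the experiments of [11], remains open.

### 1.1 Roadmap of the Proof

We describe a committee on a line by counting how many of its members lie to the left of each position. In these coordinates, interval ballots create only *attractive* interactions: raising one count makes it more profitable to raise another. Systems of this kind normally admit short improving paths. A second difficulty is that each such interaction has strength either zero or $\Omega(1/k^2)$, whereas an exponentially long run must consist mostly of exponentially small improvements.

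We overcome both difficulties by using the fact that a swap changes a *contiguous block* of counts. This allows us to build a switch with a feasible state that local search can never enter. Outside that state, attractive interactions between switches can imitate arbitrarily weak interactions of either sign.

Section 3 presents an abstract slow ascent, driven by a clock with only two bits. Section 4 implements it with switches and then with voters. Only interactions that involve the clock need high precision, which keeps the committee size linear and makes the bound tight.

### 1.2 Related Work

The closest results are those of Kraiczy and Elkind [11] and Neoh and Teh [15]. The latter also cover starts from Approval Voting and Sequential PAV. Their elections divide the candidates into slots and have voters for every pair of slots, so they are not CI. Encoding exponentially precise numbers by harmonic terms with small multiplicities is not new: it was done by Deng et al. [5] for customer attraction games and by Neoh and Teh for PAV. We use this idea in Section 4.4.

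Peters [16] showed that PAV is tractable on CI elections, and Avramidis et al. [1] treat more general interval domains. For valued constraint problems, it is known that every ascent can be exponentially long even when the constraint graph is simple enough for dynamic programming [9, 10]. Those constructions choose their constraint weights freely, which we cannot do.

We also use several classical ideas. Passing to prefix sums is standard in discrete convex analysis [13]. Our switches store a bit together with its negation, as in monotone circuit simulations [7]. Alternating between copies of a computation is familiar from PLS-completeness proofs [12, 17].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $H(t)=\sum_{j=1}^t \frac1j$. An *election* consists of $n$ voters, a set $C$ of $m$ candidates, a ballot $A_v\subseteq C$ for each voter $v$, and an integer $k$. All ballots are listed explicitly. A *committee* is a set $W\subseteq C$ of size $k$, and
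$$\mathrm{pavsc}(W)=\sum_v H(|A_v\cap W|).$$
An election is *CI*, or *single-peaked*, if $C$ can be ordered so that every ballot is an interval.

*Approval Voting* (AV) selects the $k$ candidates with the most approvals. *Sequential PAV* starts from the empty set and, $k$ times, adds a candidate that increases the score the most.

A *$p$-swap* replaces at most $p$ members of a committee by equally many non-members. A *$p$-run* from $W_0$ is a sequence of $p$-swaps that starts at $W_0$, strictly increases the score at each step, and ends only when no improving $p$-swap exists. The $1$-runs are exactly the executions of $0^+$-ls-PAV under all possible pivoting rules.

We use the bounds $2^s\le \mathrm{lcm}([s])\le 3^s$, valid for $s\ge7$ [14, 8]. Scores are multiples of $1/\mathrm{lcm}([k])$ and are at most $nk$, so every run has $O(nk3^k)$ steps.

## 3 Warm-up: A Slow Ascent with a Two-Bit Clock

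We begin with a local search problem that does not involve voters.

A *network* consists of $\nu$ cells. Cell $i$ has an alphabet of constant size, a set $I_i$ of at most three input cells, and a rule $f_i$ that computes its next letter from the letters in $I_i$. It also has a function $v_i$ that assigns a non-negative integer to each letter.

Given a *seed* configuration $z^{-1}$, we update all cells simultaneously to obtain $z^0,z^1,\dots$. Let $V(z)=\sum_i v_i(z_i)$, and let $V_{\max}\ge1$ be its maximum. The *stopping time* $T$ is the least $t\ge0$ with $V(z^{t+1})\le V(z^t)$.

**Example (the counter).** Take $r\ge2$ cells with alphabet $\{0,1,2\}$, the all-zero seed, $V(z)=\sum_i2^{i-1}z_i$, and the rules
$$z_1\leftarrow (z_1\bmod 2)+1,\qquad z_i\leftarrow (z_i\bmod 2)+\lfloor z_{i-1}/2\rfloor\quad (i\ge 2).$$
An update changes $V$ by $1-2^r\lfloor z_r/2\rfloor$. By induction on $i$, cell $i$ holds the letter $2$ exactly at the times $j2^i+i-2$ with $j\ge1$. Hence $T=2^r+r-2$, and $V_{\max}<2^{r+1}$.

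**Construction 1 [Labels and clock].** A *label* is a triple $(j,i,y)$, where $j\in\mathbb Z_4$ is its *layer*, $i$ is a cell, and $y$ assigns letters to the cells in $I_i$. Its *output* is $f_i(y)$. Two distinct labels *conflict* if

* they have the same layer and the same cell, or
* they have the form $(j,i',y')$ and $(j+1,i,y)$, where $i'\in I_i$ and $y_{i'}\neq f_{i'}(y')$.

Put $Z^{-1}=\varnothing$, and for $t\geq 0$ let
$$Z^t=\{(t\bmod 4,\ i,\ z^{t-1}|_{I_i}) : i\in[\nu]\}.$$
The outputs of the labels in $Z^t$ form the configuration $z^t$. The definition of conflicts gives two facts for every $t\ge 0$.

* **(C1)** No two labels in $Z^{t-1}\cup Z^t\cup Z^{t+1}$ conflict.
* **(C2)** Every label in layer $t$ or $t+1$ (mod 4) that is not in $Z^t\cup Z^{t+1}$ conflicts with a label in $Z^t$.

Fix an integer $\Lambda>3\nu V_{\max}$. Give the label $\lambda=(j,i,y)$ the weight $\omega(\lambda)=\Lambda+3\nu\, v_i(f_i(y))$, so that the total weight of $Z^t$ is $\omega(Z^t)=\nu\Lambda+3\nu V(z^t)$.

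A *state* is a pair $(q,S)$, where $q\in\mathbb Z_4$ is the *clock* and $S$ is a conflict-free set of labels. A *move* adds one label, removes one label, or changes $q$ by $\pm1$. Writing $S_j$ for the part of $S$ in layer $j$, we maximise
$$F(q,S)=\omega(S_q)+|S_{q+1}|-\omega(S_{q+2})-|S_{q-1}|.$$

A state is *$t$-regular* if $q\equiv t \pmod 4$ and $S=S^-\cup Z^t\cup S^+$ for some $S^-\subseteq Z^{t-1}$ and $S^+\subseteq Z^{t+1}$.

**Proposition 1.** *In a $t$-regular state with $t\le T$, the improving moves are exactly the following:*

1. *adding a label of $Z^{t+1}$;*
2. *removing a label of $Z^{t-1}$;*
3. *advancing the clock to $q+1$, provided that $S^+=Z^{t+1}$, $S^-=\varnothing$ and $t<T$.*

*Proof.* In $F(q,\cdot)$, labels in layers $q$ and $q+1$ have positive coefficients, and all other labels have negative coefficients. By (C1) and (C2), the improving label moves are those in items 1 and 2.

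We have $F(q+1,S)=\omega(S^+)-\omega(S^-)-\nu$ and $F(q-1,S)=-F(q+1,S)$. Advancing the clock therefore gains
$$\sum_{\lambda\in S^+}(\omega(\lambda)-1)-\sum_{\lambda\in S^-}(\omega(\lambda)-1)-\nu-\omega(Z^t).$$
If $S^+=Z^{t+1}$ and $S^-=\varnothing$, this equals $3\nu\big(V(z^{t+1})-V(z^t)\big)-2\nu$, which is positive exactly when $t<T$. Otherwise the gain is smaller by at least $\Lambda-1\ge3\nu V_{\max}$, so it is negative.

Turning the clock back gains
$$\sum_{\lambda\in S^-}(\omega(\lambda)+1)-\sum_{\lambda\in S^+}(\omega(\lambda)+1)+\nu-\omega(Z^t).$$
For $t\ge1$ this is at most $2\nu-3\nu\big(V(z^t)-V(z^{t-1})\big)<0$. For $t=0$ it is at most $\nu-\nu\Lambda<0$. ∎

Thus every maximal ascent from $(0,Z^0)$ simulates the network until time $T$.

We will need one more property of $F$. Encode $q=0,1,2,3$ by the *spins*
$$(\sigma_1,\sigma_2)=(1,1),\ (1,-1),\ (-1,-1),\ (-1,1).$$
A clock move reverses one spin. Let $\beta_{1\lambda}$ and $\beta_{2\lambda}$ be the coefficients of $\lambda$ in $F(0,\cdot)+F(1,\cdot)$ and in $F(0,\cdot)-F(1,\cdot)$, respectively. Since $F(q+2,S)=-F(q,S)$, we obtain
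$$2F(q,S)=\sum_{i=1}^2\sum_{\lambda\in S}\beta_{i\lambda}\,\sigma_i,\qquad \beta_{i\lambda}\in\mathbb Z,\quad|\beta_{i\lambda}|\le\omega(\lambda)+1\le2\Lambda. \tag{1}$$

## 4 Main Result

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. For all integers $p\ge1$ and $k\ge p/\gamma$, there is a CI election with committee size $k$, at most $2k$ candidates and $\mathrm{poly}(k)$ voters, together with a committee $W_0$, such that every $p$-run from $W_0$ has at least $2^{\gamma k/p}$ steps. The committee $W_0$ is the unique outcome of both AV and Sequential PAV.*

**Theorem 3.** *Fix $p\ge1$. Given a CI election, a committee $W_0$ and a candidate $c$, it is PSPACE-complete to decide whether some $p$-run from $W_0$ ends in a committee containing $c$. The same holds with "every" in place of "some". Hardness holds even if $W_0$ is the unique outcome of both AV and Sequential PAV and all $p$-runs give the same answer.*

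### 4.1 Proof Overview

We pass through an intermediate problem on strings $x\in\{0,1\}^\ell$. A *block flip* chooses a non-empty interval of positions that all hold the same bit, and complements them. A function
$$\Phi(x)=\sum_{g<h}J_{gh}\,x_gx_h+\sum_g\rho_gx_g+\text{const}$$
is *attractive* if all $J_{gh}\ge0$.

If only single bits could be flipped, an attractive function would always have a short path to a local maximum, by the standard monotonicity argument for supermodular functions [18]. First raise bits while this helps, and then lower bits while this helps. Lowering a bit never makes raising another one more profitable, so $2\ell$ flips suffice. Our construction must therefore make essential use of longer blocks.

Sections 4.2 and 4.3 simulate Construction 1 by block flips on an attractive function. Section 4.4 turns this function into a CI election in which swaps act as block flips. Section 4.5 proves the theorems for $p=1$, and Section 4.6 handles larger $p$.

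### 4.2 First Steps: A Switch

**Construction 2 [Switch].** A *switch* consists of eight consecutive positions, constrained to have the form
$$a\ \ b\ \ a\ \ 0\ \ a'\ \ b'\ \ a'\ \ 0\qquad\text{with}\qquad b\le a,\quad b\le a',\quad b'\le a,\quad b'\le a'.$$
The two positions fixed to $0$ are *separators*. We regard each equality between two positions as a pair of inequalities. The *level* and the *activity* of the switch are
$$\tau=2+2a-b-2a'+b',\qquad \mu=2a+b+2a'+b'-2.$$

A block flip that respects the constraints cannot include a separator. It therefore flips $b$ alone, $b'$ alone, the whole triple $aba$ (if $a=b$), or the whole triple $a'b'a'$ (if $a'=b'$). The table lists all seven feasible states and all block flips between them.

| $a\,b\,a'\,b'$ | $\tau$ | $\mu$ | feasible neighbours |
|---|---|---|---|
| 0010 | 0 | 0 | 1110 |
| 1110 | 1 | 3 | 0010, 1010, 1111 |
| 1010 | 2 | 2 | 1110, 1011 |
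| 1111 | 2 | 4 | 1110, 1011 |
| 1011 | 3 | 3 | 1010, 1111, 1000 |
| 1000 | 4 | 0 | 1011 |
| 0000 | 2 | −2 | none |

We call $0000$ the *hidden state*. It cannot be entered. Among the other six states, every flip changes the level by exactly one, and the level can always be raised or lowered within the range $0,\dots,4$.

The switch is *at rest* at levels $0$ and $4$, where $\mu=0$. It is *in transit* in the four states between them, where $\mu>0$. Each variable has coefficients of the same absolute value in $\tau$ and in $\mu$, but in $\mu$ all of them are positive.

### 4.3 Level up: An Attractive Function

Fix a network and an integer $s$ such that $\Lambda=\mathrm{lcm}([s])>3\nu V_{\max}$, and apply Construction 1. Let $L=O(\nu)$ be the number of labels.

**Construction 3 [The function $\Phi$].** The string has length $\ell=8(L+2)$. It consists of two *clock switches*, indexed by $i=1,2$, followed by one *label switch* for each label $\lambda$. Each label switch is stored with all its bits complemented. This does not change its block flips, and we continue to describe it by the uncomplemented variables.

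For each ordered pair $\lambda,\lambda'$ of conflicting labels, we add the constraint $a_\lambda\le a'_{\lambda'}$. Outside the hidden state, these constraints say exactly that *a label at level $4$ forces every label in conflict with it to be at level $0$.*

Let $\mathrm{viol}(x)$ be the number of violated constraints. Put $M=120L+s+2$ and $\Gamma=200LM$, and define
$$\Phi(x)=\frac1\Lambda\sum_{i,\lambda}\beta_{i\lambda}(\tau_i-2)\,\tau_\lambda\;-\;M\sum_{i,\lambda}\mu_i\,\mu_\lambda\;-\;\Gamma\cdot\mathrm{viol}(x). \tag{2}$$
Here $a$ and $a'$ are read from their first occurrences in each switch. The eight positions from which the clock variables are read are called *hubs*.

A clock switch at level $4$ represents the spin $1$, and at level $0$ it represents $-1$. In the initial string $x^0$, both clock switches and the labels of $Z^0$ are at level $4$, and all other labels are at level $0$.

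**Lemma 4.** *All coefficients of $\Phi$ are multiples of $1/\Lambda$ and have absolute value at most $\mathrm{poly}(\ell,s)$. Each $J_{gh}$ is either a non-negative integer, or is at least $s$ and has $g$ or $h$ a hub.*

*Proof.* Separator constraints contribute linear terms. Every other constraint compares two positions that are both complemented or both uncomplemented. In the stored bits it therefore reads $x_g\le x_h$, and it contributes $-\Gamma x_g(1-x_h)$. The quadratic coefficient of this term is $\Gamma$.

In the first two sums of (2), each quadratic monomial is the product of a hub and a position of a label switch. No constraint joins such a pair. Let $e,e'\in\{1,2\}$ be the coefficients of the corresponding variables in $\mu_i$ and $\mu_\lambda$. As the label switch is complemented, the monomial has coefficient $ee'(M\pm\beta_{i\lambda}/\Lambda)\ge M-2\ge s$. The remaining claims are immediate from (2). ∎

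**Lemma 5.** *Every maximal sequence of $\Phi$-improving block flips from $x^0$ has exactly $4\nu+T(8\nu+4)$ steps. Throughout the sequence, all constraints hold and only labels in $Z^0\cup\dots\cup Z^{T+1}$ have positive level. At the end, all labels of $Z^{T+1}$ are at level $4$.*

*Proof.* For arbitrary bits we have $|\tau-2|\le3$ and $|\mu|\le4$. Hence the first term of (2) has absolute value at most $60L$, and the second at most $32LM$. By the choice of $\Gamma$,

> $(\ast)$ every string that violates a constraint has a lower value than every string that violates none.

Call a string *sound* if it violates no constraint, has no switch in the hidden state, and does not have a clock switch and a label switch in transit at the same time. On sound strings, the last two terms of (2) vanish.

Consider an improving flip from a sound string. By $(\ast)$ it respects the constraints, so it changes a single switch and does not enter the hidden state. If it left both a clock switch and a label switch in transit, the second term would fall by at least $M>120L$, and the flip would not be improving. So the new string is sound. We may therefore restrict attention to sound strings and to the first term of (2).

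By (1), the gains of flips between sound strings are as follows.

* **(G1)** Suppose the clock is at rest and represents $q$. Raising the level of $\lambda$ by one gains $4/\Lambda$ times the coefficient of $\lambda$ in $F(q,\cdot)$.
* **(G2)** Suppose all labels are at rest, and let $S$ be the set of labels at level $4$. Each of the four steps that reverse the spin $\sigma_i$ gains $4/\Lambda$ times the change in $F$ caused by this reversal. This does not depend on the other clock switch.

We claim that the current string always has one of two types, for some $t\le T$.

* *Type $A_t$.* The clock is at rest and represents $t\bmod4$. The labels of $Z^t$ are at level $4$, and all labels outside $Z^{t-1}\cup Z^t\cup Z^{t+1}$ are at level $0$.
* *Type $B_t$, where $t<T$.* The labels of $Z^t\cup Z^{t+1}$ are at level $4$, and all others are at level $0$. The clock switch whose spin differs between $t$ and $t+1$ is in transit. The other is at rest and represents its spin for $t$.

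The string $x^0$ has type $A_0$.

Consider a string of type $A_t$. By (G1), an improving label flip must raise a label in layer $t$ or $t+1$, or lower a label in one of the other two layers. By (C2), the labels in layers $t$ and $t+1$ outside $Z^t\cup Z^{t+1}$ are held at level $0$. By (C1), no conflict constraint obstructs the labels of $Z^{t-1}\cup Z^{t+1}$. So the improving label flips are exactly those that raise a label of $Z^{t+1}$ or lower a label of $Z^{t-1}$. These flips preserve the type.

A clock flip requires all labels to be at rest, in which case the string represents a $t$-regular state. By (G2) and Proposition 1, an improving clock flip exists exactly when $t<T$, all of $Z^{t+1}$ is at level $4$, and all of $Z^{t-1}$ is at level $0$. It leads to type $B_t$.

In type $B_t$, no label can move without destroying soundness. Hence the gains in (G2) stay as they were, and the only improving flips continue the transit of the same clock switch. When that switch comes to rest, the string has type $A_{t+1}$. This proves the claim.

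The sequence can stop only in type $A_T$, with $Z^{T+1}$ fully raised and $Z^{T-1}$ fully lowered. There are $4\nu$ label flips in type $A_0$. Each of the $T$ later rounds has $4$ clock flips and $8\nu$ label flips. ∎

### 4.4 Final Election Instance

For $x\in\{0,1\}^\ell$ we set $x_0=x_{\ell+1}=0$. For two strings $x,x'$ with difference $\delta=x'-x$, define
$$\mathrm{dist}(x,x')=\frac12\sum_{g=0}^{\ell}|\delta_{g+1}-\delta_g|.$$
This equals $1$ exactly when $\delta$ or $-\delta$ is the indicator of an interval, that is, when $x'$ arises from $x$ by a block flip.

**Lemma 6.** *Let $\Lambda=\mathrm{lcm}([s])$, let $P\subseteq[\ell]$ be a set of hubs, and let $x^0\in\{0,1\}^\ell$. Let $\Phi$ be an attractive function whose coefficients are multiples of $1/\Lambda$ of absolute value at most $B$. Suppose that each non-integer $J_{gh}$ is at least $s$ and has $g\in P$ or $h\in P$.*

*For every $k\ge3(\ell+1)+s(|P|+1)$, one can construct in time $\mathrm{poly}(k,B)$ a CI election with committee size $k$ and at most $2k$ candidates. It has a family of* proper *committees $W$, each with a* profile *$x(W)\in\{0,1\}^\ell$, such that:*

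1. *$\mathrm{pavsc}(W)-\Phi(x(W))$ is the same for all proper $W$;*
2. *every proper committee has a higher score than every improper committee;*
3. *for proper $W$ and $x'\in\{0,1\}^\ell$, the least number of members of $W$ that must be replaced to obtain a proper committee with profile $x'$ is $\mathrm{dist}(x(W),x')$;*
4. *AV and Sequential PAV have the same unique outcome $W_0$, which is proper and has profile $x^0$.*

*Proof.* **Candidates.** The axis contains *sites* $0,1,\dots,\ell$, in this order. Each site contains two *mobile* candidates. In site $g$ we *mark* $1+x^0_{g+1}-x^0_g$ of them, so $\ell+1$ candidates are marked in total. All other candidates are *dummies*, of three kinds.

* Each marked candidate has its own *flanking* dummy immediately on either side. These belong to its site.
* For each $g\in P\cup\{0\}$, a *pad* of $s$ dummies lies immediately to the left of site $g$.
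* Further dummies at the right end of the axis bring the number of dummies to $k-\ell-1$.

There are $k+\ell+1\le2k$ candidates. For a committee $W$ that contains all dummies, put
$$x_g(W)=(\text{number of mobile members of }W\text{ in sites }0,\dots,g-1)-g.$$
Then $x_0(W)=x_{\ell+1}(W)=0$. We call $W$ *proper* if it contains all dummies and $x_g(W)\in\{0,1\}$ for all $g$.

A proper committee has profile $x$ exactly when it has $1+x_{g+1}-x_g\in\{0,1,2\}$ mobile members in each site $g$. Changing the profile by $\delta$ changes this number by $\delta_{g+1}-\delta_g$. This proves item 3.

**Interval voters.** For $0\le g<h\le\ell+1$, a *$(g,h)$-voter* approves the sites $g,\dots,h-1$ and all pads between them. If there is a pad at $g$ or at $h$, she may extend her interval by any number of its dummies.

In a committee that contains all dummies, she approves $u+x_h-x_g$ members. Here her *offset* $u\in[k]$ is $h-g$ plus the number of dummies she approves. If a pad is available, we can choose $u$ freely among $s+1$ consecutive integers. On proper committees, her contribution is
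$$H(u+x_h-x_g)=H(u)+\frac{x_h}{u+1}-\frac{x_g}{u}+\frac{x_gx_h}{u(u+1)}. \tag{3}$$

**Group 1: realising $\Phi$.** Write $\Lambda$ as a product of powers $\pi\le s$ of distinct primes. By the Chinese remainder theorem, every multiple of $1/\Lambda$ can be written, in polynomial time, as
$$c_0+\sum_\pi \frac{c_\pi}{\pi},\qquad c_0\in\mathbb Z,\quad c_\pi\in\{0,\dots,\pi-1\}. \tag{4}$$

First write each $J_{gh}$ in this form. The sum over $\pi$ is less than $s$, and it vanishes if $J_{gh}$ is an integer. Hence $c_0\ge0$.

* Add $c_0\,u(u+1)$ copies of a $(g,h)$-voter with any available offset $u$.
* If $c_\pi\ne0$, then a pad is available. Choose an offset $u$ divisible by $\pi$, and add $c_\pi u(u+1)/\pi$ copies of that $(g,h)$-voter.

By (3), all quadratic coefficients are now correct. The linear coefficients are multiples of $1/\Lambda$ of absolute value $\mathrm{poly}(k,B)$.

Next, for each $h$, write the required correction to the coefficient of $x_h$ in the form (4). Up to constants, a $(0,h)$-voter contributes $x_h/(u+1)$, and an $(h,\ell+1)$-voter contributes $-x_h/u$.

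* For each $\pi$, use the pad at $0$ to make $u+1$ divisible by $\pi$, and add $c_\pi(u+1)/\pi$ voters of the first kind.
* If $c_0\ge0$, add $c_0(u+1)$ voters of the first kind. Otherwise add $|c_0|\,u$ voters of the second kind. In both cases any available offset $u$ will do.

This group has $n_1\le\mathrm{poly}(k,B)$ voters. Its score equals $\Phi$ plus a constant on proper committees, and lies in $[0,n_1k]$ on all committees.

**Group 2: keeping the profile Boolean.** For each $g\in[\ell]$, take a $(0,g)$-voter with offset $u$ and a $(g,\ell+1)$-voter with offset $u'$. Form a bundle of $u+1$ copies of the former and $u'$ copies of the latter. On a committee that contains all dummies and has $x_g=y$, the bundle scores
$$\psi(y)=(u+1)H(u+y)+u'H(u'-y).$$
Its increments are
$$\psi(y+1)-\psi(y)=\frac{u+1}{u+y+1}-\frac{u'}{u'-y}.$$
This is $0$ for $y=0$. Within the range of values that $x_g$ can take, it is at most $-1/(u+2)\le-1/k$ for $y\ge1$, and at least $1/u\ge1/k$ for $y\le-1$. So $\psi$ is maximal at $0$ and $1$, and is smaller by at least $1/k$ elsewhere.

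Add $n_1k^2+1$ copies of each bundle, and let $n_2$ be the number of these voters. Their score is constant on proper committees. It is lower by more than $n_1k$ on every improper committee that contains all dummies.

**Group 3: fixing the dummies and the start.** Let $Q=k(n_1+n_2)+1$, and add the following voters.

* For each marked candidate $c$ with flanking dummies $d,d'$, add $4Q$ voters with each of the ballots $\{d,c\}$ and $\{c,d'\}$, and $3Q$ voters with each of the ballots $\{d\}$ and $\{d'\}$.
* For each unmarked mobile candidate, add $4Q$ voters who approve only that candidate.
* For each non-flanking dummy, add $5Q$ voters who approve only that dummy.

Subtract $4Q$ per committee member from the score of this group. Then an unmarked mobile candidate contributes $0$, and a non-flanking dummy contributes $Q$. A triple $d,c,d'$ contributes as follows.

| selected | none | $d$ or $d'$ | $c$ | $c$ and one dummy | $d$ and $d'$ | all three |
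|---|---|---|---|---|---|---|
| contribution | $0$ | $3Q$ | $4Q$ | $5Q$ | $6Q$ | $6Q$ |

So the score of Group 3 is constant on committees that contain all dummies, and is lower by at least $Q$ on all other committees. Groups 1 and 2 together always score less than $Q$. Items 1 and 2 follow.

Let $W_0$ consist of the marked candidates and all dummies. It is proper and has profile $x^0$. Its members have at least $5Q$ approvals each, and all other candidates have fewer. So AV selects $W_0$.

Now consider Sequential PAV. As long as no dummy has been selected, each remaining marked candidate gains at least $8Q$, and every other candidate gains less. So the marked candidates are selected first. Afterwards each remaining dummy gains at least $5Q$, and each unmarked mobile candidate gains less. This proves item 4.

Finally, every ballot is an interval of the axis, and there are $\mathrm{poly}(k,B)$ voters. ∎

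### 4.5 Arbitrary Pivoting Rules

By Lemma 4, we can apply Lemma 6 to Construction 3, with $|P|=8$. By items 1 and 2, a run from $W_0$ visits only proper committees and strictly increases $\Phi$ at every step. By item 3, each swap in a $1$-run performs a block flip, and every improving block flip can be performed by a swap. Hence the profiles along any $1$-run form a maximal sequence of improving block flips, and Lemma 5 applies.

*Proof of Theorem 2 for $p=1$.* Use the counter with $r$ cells. As $V_{\max}<2^{r+1}$, we may take $s=O(r)$, and we have $\ell=O(r)$. So there is a constant $\kappa$ such that Lemma 6 applies whenever $k\ge\kappa r$. Given $k\geq 2\kappa$, take $r=\lfloor k/\kappa\rfloor$. By Lemma 5, every run has at least $T\ge2^r\geq 2^{k/(2\kappa)}$ steps. ∎

*Proof of Theorem 3 for $p=1$.* A run can be guessed step by step in polynomial space. Both problems are therefore in PSPACE, by Savitch's theorem and closure under complement. This holds for every fixed $p$.

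For hardness, fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. On a given input it halts within $2^r$ steps, where $r\ge2$ is polynomial in the input length.

Represent its tape by a network with one cell per square. A letter records the tape symbol and, if the head is present, the state. The seed is the initial configuration, and halting configurations are fixed points. We may assume that a special letter $\mathsf{yes}$ appears in the first cell exactly when the machine has halted and accepted.

Add a cell $e$ whose only input is the first tape cell, and add a counter with $r$ cells. Only the counter contributes to $V$, so $T=2^r+r-2$. Taking $s=O(r+\log\nu)$, we can construct the election in polynomial time.

Consider the label $\lambda=((T+1)\bmod4,\ e,\ \mathsf{yes})$. Let $g$ and $g+1$ be the first two positions of its switch. As the switch is stored complemented, site $g$ has $1+a_\lambda-b_\lambda$ mobile members. This number is $1$ at level $0$ and $2$ at level $4$. Initially $\lambda$ is at level $0$. Let $c$ be the unmarked mobile candidate of site $g$.

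If the machine accepts, then $\lambda\in Z^{T+1}$, so every run ends with $c$ in the committee. If it rejects, then $\lambda$ belongs to no $Z^t$ and never leaves level $0$. Every step of a run replaces exactly as many members as its change of profile requires, so it does not touch a site whose number of members stays the same. Hence $c$ never enters the committee. ∎

The algorithm $\varepsilon$-ls-PAV makes at most $nH(k)/\varepsilon$ swaps. The same construction shows that this dependence on $\varepsilon$ is nearly optimal on CI elections.

**Corollary 7.** *For every sufficiently small $\varepsilon>0$, there is a CI election with $O(\log(1/\varepsilon))$ candidates and $\mathrm{polylog}(1/\varepsilon)$ voters on which every execution of $\varepsilon$-ls-PAV from the AV committee makes $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$ swaps.*

*Proof.* Take the largest $s$ with $\Lambda=\mathrm{lcm}([s])\le1/\varepsilon$. Then $s=O(\log(1/\varepsilon))$ and $\Lambda>1/((s+1)\varepsilon)$. Use the counter with the largest $r$ such that $3r2^{r+1}\le\Lambda$, and the smallest $k$ allowed by Lemma 6.

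Scores of proper committees differ by multiples of $1/\Lambda\ge\varepsilon$, so the executions of $\varepsilon$-ls-PAV from $W_0$ are exactly the $1$-runs. By Lemma 5, they have at least $8r2^r=\Omega(\Lambda)$ steps. ∎

### 4.6 Extension to Larger Swaps

*Proof of Theorems 2 and 3 for general $p$.* Consider strings of length $p\ell$, divided into parts $x^{(1)},\dots,x^{(p)}$ of length $\ell$. Let $\Gamma'\le\mathrm{poly}(\ell,s)$ be an integer larger than $\max\Phi-\min\Phi$, and define
$$\Phi_p=\Phi(x^{(1)})-\Gamma'\sum_{j=2}^p\sum_{g=1}^{\ell}\big(x^{(j)}_g-x^{(1)}_g\big)^2.$$
The new quadratic coefficients are positive integers. So Lemma 6 applies to $\Phi_p$, with the same eight hubs and with an initial string consisting of $p$ copies of $x^0$.

Suppose that the current profile consists of $p$ copies of a sound string $x$, and consider an improving $p$-swap. It leads to a proper committee. By the choice of $\Gamma'$, the new profile consists of $p$ copies of some string $x'$ with $\Phi(x')>\Phi(x)$. By $(\ast)$, the string $x'$ violates no constraint. In particular, it agrees with $x$ in the last position, which is a separator.

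The distance between the two profiles is therefore $p\cdot\mathrm{dist}(x,x')$. By item 3 of Lemma 6, this is at most $p$. So $x'$ arises from $x$ by one block flip, and all $p$ replacements are needed to perform it. Conversely, every block flip between strings that violate no constraint can be performed in all parts at once by a $p$-swap.

Thus $p$-runs correspond to maximal sequences of improving block flips for $\Phi$, and both proofs in Section 4.5 carry over. For the counter with $r$ cells, a committee size of $O(pr)$ suffices. This gives the bound $2^{\gamma k/p}$. ∎

## 5 Discussion

Single-peakedness makes PAV tractable, but it leaves the worst-case behaviour of local search PAV essentially unchanged. With polynomially many voters, the worst-case number of swaps is $2^{\Theta(k)}$ with or without the restriction, and predicting the outcome is PSPACE-complete in both cases. This is not remedied by a better pivoting rule, by exchanging a constant number of members at once, or by starting from AV or Sequential PAV. If an election is known to be single-peaked, the exact algorithm of Peters [16] has a worst-case guarantee that none of these variants can offer.

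Two questions remain open. First, our ballots are heavily nested, and we do not know whether the results hold when all voters have the same approval radius, or for voter interval elections. Second, our elections are worst-case instances with carefully chosen multiplicities. They do not explain the fast convergence observed by Kraiczy and Elkind on random one-dimensional elections.
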